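# Autocorrelations determine the mixing rate of point-process time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that the autocorrelation function of a log-Gaussian Cox time series measures all of its serial dependence. The mutual information between the points in two disjoint regions is at most a constant times the squared $L^2$ norm of the latent cross-covariance. When the latent spectrum is bounded, it is also at least a constant times that norm. The constants do not depend on the size, shape or separation of the regions. It follows that a series with bounded spectrum and autocorrelations $\tilde\rho_k$ is absolutely regular if and only if $\sum_k k\tilde\rho_k^2<\infty$, and the exact order of its mixing rate is obtained. The spectral assumption is shown to be automatic for series that mix at a polynomial rate. The results cover common models, such as functional autoregressions, whose latent process is not absolutely regular.

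*Key Words:* absolute regularity; Cox process; functional time series; Gaussian interpolation; mutual information

*MSC classification:* 62M10, 60G55

## 1 Introduction

Daily records of event times or locations form a time series whose observations are point patterns. Gervini (2025) modelled such series as Cox processes with stationary Gaussian log-intensities, and proposed to describe their dependence by autocorrelations $\tilde\rho_k$, the normalized $L^2$ norms of the latent autocovariance functions. Two basic questions remain open. First, $\tilde\rho_k$ can be computed from pairs of points, so it is not clear that a small autocorrelogram excludes strong dependence of higher order. Second, limit theory for dependent series requires a mixing property. The asymptotic distributions in Gervini (2025) assume independence, and those in Gervini and Kopischke (2026) assume $m$-dependence, which excludes autoregressions.

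For scalar Gaussian sequences, absolute regularity was characterized by Ibragimov and Solev (1969); see Ibragimov and Rozanov (1978, ch. IV). For log-Gaussian Cox processes (Møller et al., 1998) we know of no such result, although mixing is a standard hypothesis in point-process inference (Waagepetersen and Guan, 2009; Biscio and Waagepetersen, 2019). The usual argument is that a Cox process mixes at least as fast as its latent field. That argument can fail completely: a functional autoregression with infinite-rank innovations need not be absolutely regular, and a spatial field with squared-exponential covariance is determined by its values on any open set.

The closest earlier results are one-sided. Poinas et al. (2019) bound the weaker $\alpha$-mixing coefficients of associated point processes by their first two intensity functions, which covers log-Gaussian models with nonnegative covariance. Poinas (2019) bounds $\beta$-mixing coefficients by a series in the product densities of all orders, but log-Gaussian product densities typically grow too fast for that series to converge.

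In this paper we answer both questions. For series with bounded spectrum we prove that the mutual information between the whole past and the whole future, at gap $n$, is of exact order

$$T_n=\sum_{k\ge n}(k-n+1)\,\tilde\rho_k^2 .$$

The upper bound needs no condition on the spectrum, smoothness or sign of the covariance, and no mixing of the latent field. We set up the notation (Section 2), state the theorems (Section 3), apply them to temporal and spatial models (Section 4), and discuss what is left open (Section 5). The proofs are in the Supplementary Material at the end.

## 2 Background on point processes and time series

Let $\mathcal S$ be a Borel subset of $\mathbb R^q$ or $\mathbb Z\times\mathbb R^q$. Let $G$ be a jointly measurable Gaussian process on $\mathcal S$ with mean $\mu$ and covariance $\gamma$, where $\gamma(s,s)\le\sigma^2$ for all $s$. Given $G$, let $X$ be a Poisson process with intensity $e^G$. We assume that
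$$\nu(s)=\exp\{\mu(s)+\gamma(s,s)/2\}$$
is locally integrable. We also write $\nu$ for the measure $\nu(s)ds$, and $X$ for the counting measure of the points.

For disjoint Borel sets $A$ and $B$, let $P$ be the joint law of $X_A=X\cap A$ and $X_B=X\cap B$, and let $Q$ be the product of their laws. The absolute regularity coefficient and the mutual information are

$$\beta(A,B)=\sup_E|P(E)-Q(E)|,\qquad I(A,B)=\mathrm{KL}(P\,\|\,Q).$$

They satisfy $2\beta^2\le I$, and $\beta$ dominates the $\alpha$-mixing coefficient (Bradley, 2007). We will compare them with

$$\tau(A,B)=\iint_{A\times B}\gamma(s,s')^2\,\nu(ds)\,\nu(ds').$$

Let $\kappa(A)\in[0,\infty]$ denote the norm of the integral operator with kernel $\gamma$ on $L^2(A,\nu)$.

A time series $\{X_t\}$ on a bounded region $R$ corresponds to $\mathcal S=\mathbb Z\times R$ and $G(t,s)=G_t(s)$. We call the index $t$ a day. In the stationary case let $\gamma_k(s,s')=\operatorname{cov}\{G_t(s),G_{t+k}(s')\}$ and $v_0(s)=\gamma_0(s,s)$. As in Gervini (2025), define

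$$\tilde\rho_k=\|\gamma_k\|_2/\|v_0\|_1,$$

where the norms are with respect to Lebesgue measure. We write $\beta(n)$ and $I(n)$ for the coefficients between $\{X_t:t\le0\}$ and $\{X_t:t\ge n\}$, $n\geq1$. The series is *absolutely regular* if $\beta(n)\to0$.

## 3 Autocorrelations and mixing

Our main result concerns two arbitrary regions and does not require stationarity.

**Theorem 1.** *There are positive constants $c$ and $C$, depending only on $\sigma$, such that for all disjoint $A$ and $B$, with $\tau=\tau(A,B)$, we have:*

1. $$I(A,B)\le C\tau\quad\text{and}\quad\beta(A,B)\le\frac12\Big\{\iint_{A\times B}\gamma\,(e^\gamma-1)\,d\nu\,d\nu\Big\}^{1/2}\le\frac12e^{\sigma^2/2}\tau^{1/2}.$$

2. *If $\kappa=\max\{\kappa(A),\kappa(B)\}$ is finite, then*
$$I(A,B)\ge\frac{c\,\tau}{(1+\kappa)^2}\quad\text{and}\quad\beta(A,B)\ge\frac{\tau}{\tau+C(1+\kappa)^2},$$
*where the last ratio is $1$ if $\tau=\infty$.*

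For finite $\kappa$ there is therefore a dichotomy: $P$ is absolutely continuous with respect to $Q$ if $\tau<\infty$, and singular if $\tau=\infty$.

For time series we will use the following assumptions.

**A1** $\{G_t\}$ is a stationary Gaussian sequence of processes on $R$ and, given $\{G_t\}$, the $X_t$s are independent Poisson processes with intensities $e^{G_t}$.

**A2** $\mu$ and $v_0$ are bounded, and $\|v_0\|_1>0$.

**A3** (Bounded spectrum.) $\kappa(\mathbb Z\times R)<\infty$.

**A4** There is a constant $L$ such that $\|\gamma_k\|_\infty\le L\|\gamma_k\|_2$ for all $k\ge1$.

Assumptions A1 and A2 are implied by those of Gervini (2025), apart from the non-degeneracy needed to define $\tilde\rho_k$. Assumption A3 holds whenever $\sum_k\tilde\rho_k<\infty$. Assumption A4 holds for every finite-dimensional model $G_t=\mu+\mathbf U_t^T\boldsymbol\phi$ with bounded basis functions, and for every separable covariance.

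We write $x\asymp y$ if $cy\le x\le Cy$, for positive constants that depend on the model but not on $k$ or $n$.

**Theorem 2.** *Under assumptions A1 and A2, we have:*

1. *$I(X_t;X_{t+k})\asymp\tilde\rho_k^2$ for $k\ge1$.*

2. *$I(n)\le CT_n$ and $\beta(n)\le CT_n^{1/2}$.*

3. *If A3 holds, then*
$$I(n)\asymp T_n,\qquad I(X_n;\{X_t:t\le0\})\asymp\sum_{k\ge n}\tilde\rho_k^2,$$
*and the series is absolutely regular if and only if*
$$\sum_{k\ge1}k\,\tilde\rho_k^2<\infty.$$
*If this sum diverges, then $\beta(n)=1$ for every $n$.*

4. *If A3 and A4 hold, then $\beta(n)\asymp\min(1,T_n^{1/2})$.*

By part 1 the autocorrelogram is, up to constants, the square root of the mutual information at each lag. The second quantity in part 3 is the expected gain in logarithmic score of the optimal $n$-step forecast over the marginal distribution. Thus no nonlinear feature of the past carries predictive information of larger order than the autocorrelations indicate.

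The next theorem shows that A3 can be dropped for series that mix at any polynomial rate.

**Theorem 3.** *Under assumptions A1 and A2, we have:*

1. *If $\beta(n)\to0$, then $\sum_kk^{1-\varepsilon}\tilde\rho_k^2<\infty$ for every $\varepsilon>0$.*

2. *If $\sum_n\beta(n)^{1/2}/n<\infty$, then A3 holds.*

3. *For every $a>0$, $I(n)=O(n^{-a})$ if and only if $T_n=O(n^{-a})$. Under A4, these conditions are also equivalent to $\beta(n)=O(n^{-a/2})$.*

4. *$\beta(n)$ decreases geometrically if and only if $\tilde\rho_k$ does.*

Section 4.2 shows that $\varepsilon$ cannot be taken equal to zero in part 1.

## 4 Examples

### 4.1 Autoregressive models

Let $G_t-\mu=a(G_{t-1}-\mu)+e_t$, where $0<|a|<1$ and the $e_t$s are independent, identically distributed centred Gaussian processes with bounded variance. Then $\gamma_k=a^{|k|}\gamma_0$, so A3 and A4 hold, and Theorem 2 gives

$$\beta(n)\asymp|a|^n,\qquad I(n)\asymp a^{2n}.$$

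Suppose that $\gamma_0$ has infinite rank, as for Brownian innovations. The standardized principal component scores of $G_0$ and $G_n$ are then infinitely many independent pairs with correlation $a^n$. By the law of large numbers their joint law is singular with respect to the product law. So the latent series has $\beta$-coefficient one at every gap, while the observed series mixes geometrically.

Theorem 2 also gives access to the standard limit theorems. Suppose that $\sum_nT_n^\delta<\infty$ for some $0<\delta<1/2$, as happens for geometrically decaying autocorrelations. The central limit theorem of Ibragimov (1962) then applies to every function of finitely many consecutive $X_t$s that has moments of all orders. In particular, the binned means and product moments of Gervini (2025) are jointly asymptotically normal. By the delta method, so are the binned autocorrelations at every lag where their limit is nonzero.

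### 4.2 Slowly decaying autocorrelations

Take $G_t(s)=U_t$ for a scalar stationary Gaussian sequence $\{U_t\}$.

First let $U_t$ have variance one, covariance $1/(4j^2)$ at lag $2^j$ for $j\ge1$, and covariance zero at other lags. This is a valid covariance because it is diagonally dominant. The autocorrelations are summable but $\sum_kk\tilde\rho_k^2=\infty$, so $\beta(n)=1$ for all $n$. Short memory does not imply absolute regularity.

Next let $U_t$ have spectral density proportional to $f(\lambda)=\log(4/|1-e^{i\lambda}|)$. Then $\tilde\rho_k$ is proportional to $1/k$, so again $\sum_kk\tilde\rho_k^2=\infty$. However, $\log f$ is the boundary value of $\log\log(4/|1-z|)$, which has finite Dirichlet integral on the unit disc. The Fourier coefficients $\ell_k$ of $\log f$ therefore satisfy $\sum_k|k||\ell_k|^2<\infty$. This condition implies that $\{U_t\}$ is absolutely regular (Ibragimov and Rozanov, 1978, ch. IV), and hence so is $\{X_t\}$. Thus A3 cannot be omitted from the characterization in Theorem 2.

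### 4.3 Spatial processes

Let $X$ be a stationary log-Gaussian Cox process on $\mathbb R^q$ with intensity $\nu$ and covariance $\gamma(s,s')=r(s-s')$. If $A$ has finite volume and $B$ is any set at distance at least $d$ from $A$, Theorem 1 gives

$$\beta(A,B)\le\frac{\nu\, e^{r(0)/2}}2\Big\{|A|\int_{|x|\ge d}r(x)^2dx\Big\}^{1/2}.$$

This holds for covariances of any sign or smoothness. For $r(x)=\sigma^2e^{-|x|^2}$ the bound decays faster than exponentially, although the latent field is analytic. For any $r$ with bounded spectral density we also have, uniformly in $A$,

$$I(A,A^c)\asymp\int r(x)^2\,|A\setminus(A+x)|\,dx .$$

For large balls this is of the order of the surface area when $0<\int|x|\,r(x)^2dx<\infty$.

## 5 Discussion

We have shown that the autocorrelations of a log-Gaussian Cox time series determine the order of its mutual information and characterize its absolute regularity. Theorem 1 allows a time-varying mean, so it also applies to the trend and seasonality models of Gervini and Kopischke (2026).

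Some limitations should be noted. The results concern the population coefficients $\tilde\rho_k$; an autocorrelogram with a fixed number of bins can still miss dependence at finer scales. Our constants grow exponentially with $\sigma^2$, and we have not optimized them. Finally, for unbounded spectra we prove only that $\sum_kk\tilde\rho_k^2<\infty$ is sufficient for absolute regularity and that $\sum_kk^{1-\varepsilon}\tilde\rho_k^2<\infty$ is necessary. We conjecture that the exact condition there is absolute regularity of the latent series observed in additive white noise.

## Supplementary Material

In Sections S1–S4, constants $c$ and $C$ depend only on $\sigma$, and $C_p$ also on $p$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

### S1 Reductions

Let $Z=G-\mu$ and $W(s)=\exp\{Z(s)-\gamma(s,s)/2\}$. Given $Z$, $X$ is Poisson with intensity measure $W\nu$. We have $EW(s)=1$, $EW(s)^p\le C_p$ for every real $p$, and

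$$\operatorname{cov}\{W(s),W(s')\}=h(s,s'):=e^{\gamma(s,s')}-1.$$

Put $\chi=\iint_{A\times B}h^2\,d\nu\,d\nu$. Since $|\gamma|\le\sigma^2$, we have $c\tau\le\chi\le C\tau$.

If $A_N\uparrow A$ and $B_N\uparrow B$, the values of $\beta$, $I$ and $\tau$ at $(A_N,B_N)$ increase to their values at $(A,B)$; for $\beta$ and $I$ this follows from martingale convergence. Also, $\kappa$ can only decrease on subsets. So we may assume that $\nu(A\cup B)<\infty$.

Take refining finite partitions of $A$ and of $B$ that generate the Borel sets. Let $Z^N$ be the step field obtained by averaging $Z$ over each cell with respect to $\nu$. It is Gaussian with variance at most $\sigma^2$. Its covariance operator is a compression of that of $Z$, so $\kappa$ does not increase.

By martingale convergence, $Z^N\to Z$ in mean square on the product of $(A\cup B,\nu)$ and the probability space, and $\gamma^N\to\gamma$ in $L^2(\nu\times\nu)$. Since all moments are bounded, the corresponding $W^N$ converges to $W$ in every $L^p$ of that product space.

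The Cox processes driven by $W^N\nu$ and $W\nu$ can be coupled to differ with probability at most $E\int|W^N-W|\,d\nu\to0$. Now $\beta$ is continuous, and $I$ is lower semicontinuous, under convergence in total variation. Hence it suffices to prove the bounds on $\beta$, and the upper bound on $I$, for step fields.

For a step field, index the cells by $i\in A$ and $j\in B$, and denote their $\nu$-masses by $m_i,m_j$ and their counts by $Y_i,Y_j$. Given the counts, the locations within cells are independent and do not depend on $Z$. So $\beta$ and $I$ are those of the count vectors $Y_A$ and $Y_B$.

### S2 Proof of Theorem 1, part 1

Consider a step field. We embed the model in a family with three parameters. For $\theta\in[0,1]$, multiply the covariances between $A$ and $B$ by $\theta$. The resulting covariance is a convex combination of the original and its block-diagonal part, so it is valid. For $a,b>0$, let the conditional means of the counts be $\Lambda_i=am_iW_i$ on $A$ and $\Lambda_j=bm_jW_j$ on $B$. When $a=b=1$ we call the law $P_\theta$, so that $P_1=P$ and $P_0=Q$.

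Sums over $i,j$ run over $i\in A$ and $j\in B$. Let $N_i=Y_i-\Lambda_i$, $N_j=Y_j-\Lambda_j$, and

$$\Xi=\sum_{i,j}\gamma_{ij}N_iN_j.$$

Write $D_if(y)=f(y+e_i)-f(y)$, where $e_i$ is a coordinate vector.

The Gaussian interpolation formula (see Piterbarg, 1996) states that $\partial_\theta E\Phi(Z)=\sum_{i,j}\gamma_{ij}E\,\partial_i\partial_j\Phi(Z)$. We apply it to the conditional Poisson probability $\pi_y(Z)$ of $\{Y=y\}$, for which $\partial_i\partial_j\pi_y=(y_i-\Lambda_i)(y_j-\Lambda_j)\pi_y$. Together with the Poisson identity $E\{N_if(Y)\mid Z\}=\Lambda_iE\{D_if(Y)\mid Z\}$, this gives, for $f$ of polynomial growth,

$$\partial_\theta Ef(Y)=E\{f(Y)\,\Xi\}=ab\sum_{i,j}\gamma_{ij}m_im_jE\{W_iW_jD_iD_jf(Y)\}.\tag{1}$$

Differentiating the Poisson probabilities in their means gives

$$\partial_a\partial_bEf(Y)=\sum_{i,j}m_im_jE\{W_iW_jD_iD_jf(Y)\}.\tag{2}$$

**The bound on $\beta$.** Take $a=b=1$. Given $Z$, the products $N_iN_j$ are centred and orthogonal, so

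$$E_\theta\Xi=0,\qquad E_\theta\Xi^2=\sum_{i,j}\gamma_{ij}^2m_im_je^{\theta\gamma_{ij}}.\tag{3}$$

Apply (1) to an indicator minus $1/2$ and integrate over $\theta$. The Cauchy–Schwarz inequality gives

$$\beta\le\frac12\Big(\int_0^1E_\theta\Xi^2\,d\theta\Big)^{1/2}=\frac12\Big\{\sum_{i,j}\gamma_{ij}(e^{\gamma_{ij}}-1)m_im_j\Big\}^{1/2}.$$

**The bound on $I$.** The idea is to bound the derivative of the information in $\theta$ by its mixed derivative in $a$ and $b$, and then average over $a$ and $b$. The mixed derivative is a second-order analogue of the formula of Guo et al. (2008).

Let $p(y)$ be the probability function of $Y$, and let $I(\theta,a,b)$ be the mutual information. Define

$$w_i=E(W_i\mid Y),\qquad w_{ij}=E(W_iW_j\mid Y),\qquad g_{ij}=\frac{w_{ij}}{w_iw_j}.$$

We have $p(y+e_i)/p(y)=am_iw_i(y)/(y_i+1)$, with analogous formulas for $y+e_j$ and $y+e_i+e_j$. Hence

$$D_iD_j\log p=\log g_{ij}.$$

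The information equals $\sum_yp\log p$ plus the entropies of $Y_A$ and $Y_B$. The first of these entropies depends only on $a$, and the second only on $b$.

We may differentiate $\sum_yp\log p$ term by term. Indeed, $Z$ lies in a fixed box with probability at least $1/2$, so $|\log p(y)|=O(1+|y|^2)$ locally uniformly in the parameters. Moreover, each derivative of $p(y)$ is the expectation of $\pi_y(Z)$ times a polynomial in $(y,W)$, and all moments of $(Y,W)$ are locally bounded.

By (1),

$$\partial_\theta I=ab\sum_{i,j}\gamma_{ij}m_im_jE(w_iw_j\,g_{ij}\log g_{ij}).\tag{4}$$

By (2),

$$\partial_a\partial_bI=\sum_{i,j}m_im_jE(w_{ij}\log g_{ij})+E(\partial_a\log p\;\partial_b\log p).$$

Here $\partial_a\log p=E(\sum_iN_i/a\mid Y)$ and $\partial_b\log p=E(\sum_jN_j/b\mid Y)$. The two sums inside these conditional expectations are centred and uncorrelated. Their conditional covariance given $Y$ is $\sum_{i,j}m_im_j(w_{ij}-w_iw_j)$. So the last term above is minus the expectation of this covariance. With $\varphi(g)=g\log g-g+1\ge0$ we obtain

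$$\partial_a\partial_bI=J(\theta,a,b):=\sum_{i,j}m_im_jE\{w_iw_j\,\varphi(g_{ij})\}.\tag{5}$$

The ratio $(g\log g)^2/\varphi(g)$ extends continuously to $[0,\infty)$ and is of order $g\log g$ at infinity. It is therefore at most $C(1+g^2)$. The inequality $uv\le u^2+v^2/4$ then gives, for all real $x$ and all $g>0$,

$$x\,g\log g\le\varphi(g)+Cx^2(1+g^2).\tag{6}$$

By Hölder's inequality and the conditional Jensen inequality,

$$E\{w_iw_j(1+g_{ij}^2)\}\le\|W_i\|_2\|W_j\|_2+\|W_iW_j\|_4^2\,\|W_i^{-1}\|_4\,\|W_j^{-1}\|_4\le C,$$

uniformly in $\theta$, $a$ and $b$. Using (6) with $x=ab\gamma_{ij}$ in (4), we get

$$\partial_\theta I\le J+Ca^2b^2\tau.\tag{7}$$

The information is at most the entropy of either count vector. So it tends to zero as $a\to0$ or $b\to0$, and it grows at most logarithmically in $a$, uniformly in $\theta$ and $b$. By (5), $I(\theta,a,b)=\int_0^a\int_0^bJ$. Tonelli's theorem then shows that

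$$\bar I(\theta):=\int_0^\infty\!\!\int_0^\infty e^{-a-b}I(\theta,a,b)\,da\,db=\int_0^\infty\!\!\int_0^\infty e^{-a-b}J(\theta,a,b)\,da\,db,$$

and $\bar I$ is bounded on $[0,1]$. Since $I(0,a,b)=0$, integrating (7) gives

$$\bar I(\theta)\le\int_0^\theta\bar I(\theta')\,d\theta'+C\tau.$$

By Gronwall's inequality, $\bar I(1)\le C\tau$. Finally, $I$ is nondecreasing in $a$ and $b$, so $I(1,1,1)\le e^2\bar I(1)\le C\tau$. ∎

### S3 Moment bounds

From now on $a=b=1$. Under each $P_\theta$, the covariance operator on $A\cup B$ has norm at most $2\kappa$.

We use the Gaussian $L^p$ Poincaré inequality (Pisier, 1986): for a smooth function $\Phi$ of a standard Gaussian vector and $p\ge2$, $\|\Phi-E\Phi\|_p\le C_p\|\,|\nabla\Phi|\,\|_p$. Suppose that $\Phi$ is a function of a step field $Z$ with first variation $\int\psi(s)\,\delta Z(s)\,\nu(ds)$. Then $|\nabla\Phi|^2\le2\kappa\int\psi^2d\nu$, and Minkowski's inequality gives

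$$\|\Phi-E\Phi\|_p^2\le C_p\,\kappa\int\|\psi(s)\|_p^2\,\nu(ds).\tag{8}$$

For $s\in A$ define

$$b_s=\int_Bh(s,s')^2\nu(ds'),\qquad F_s=\int_Bh(s,s')\{W(s')-1\}\,\nu(ds'),\qquad U_s=\int_Bh(s,s')(X-\nu)(ds').$$

For $s\in B$ define $b_s$ and $F_s$ with the roles of $A$ and $B$ exchanged. Thus $\int_Ab_s\,\nu(ds)=\int_Bb_s\,\nu(ds)=\chi$.

Apply (8) to $F_s$, for which $\psi=h(s,\cdot)W$. Since $E(U_s^2\mid Z)=F_s^2+\int_Bh(s,\cdot)^2W\,d\nu$, we obtain

$$\|F_s\|_p^2\le C_p\,\kappa\,b_s,\qquad\|E(U_s^2\mid Z)\|_2\le C(1+\kappa)\,b_s.\tag{9}$$

By the $L^p$ convergence in Section S1, (9) also holds for general fields.

For a step field, let $N=X-W\nu$ and consider the statistic

$$\Theta=\iint_{A\times B}h(s,s')\,(X-\nu)(ds)\,(X-\nu)(ds').$$

Its mean under $P_\theta$ is $\iint h\,(e^{\theta\gamma}-1)\,d\nu\,d\nu$. This lies in $[0,\chi]$, and equals $0$ at $\theta=0$ and $\chi$ at $\theta=1$. We have $\Theta=\Theta_1+\Theta_2+\Theta_3$, where

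$$\Theta_1=\int_AU_s\,N(ds),\qquad\Theta_2=\int_BF_s\,N(ds),\qquad\Theta_3=\int_AF_s\{W(s)-1\}\,\nu(ds).$$

The first two terms are centred. Conditioning on $(Z,X_B)$ and using (9),

$$E\Theta_1^2=\int_AE\{U_s^2W(s)\}\,\nu(ds)\le C(1+\kappa)\chi.$$

Conditioning on $Z$ gives the same bound for $E\Theta_2^2$. The first variation of $\Theta_3$ has $\psi(s)=W(s)F_s$ on $A\cup B$, so (8) and (9) give

$$\|\Theta_3-E\Theta_3\|_p^2\le C_p\,\kappa^2\chi.\tag{10}$$

Therefore, under every $P_\theta$,

$$\operatorname{var}\Theta\le C(1+\kappa)^2\chi.\tag{11}$$

### S4 Proof of Theorem 1, part 2

**The bound on $\beta$.** We use a standard comparison of means and variances (see Nishiyama, 2022). Couple the laws of $\Theta$ under $P$ and $Q$ so that they differ with probability at most $\beta$, and let $\Delta$ be the difference. By the Cauchy–Schwarz inequality and (11),

$$\chi^2=(E\Delta)^2\le\beta\,E\Delta^2\le\beta\{\chi^2+C(1+\kappa)^2\chi\}.$$

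Rearranging and using $\chi\ge c\tau$ gives the claim.

**The bound on $I$.** Here $Z$ is a general field, $\nu(A\cup B)<\infty$, and we may assume that $I=I(A,B)$ is finite. Log-normal tails rule out a direct use of exponential moments of $\Theta$. We therefore treat the Poisson and Gaussian fluctuations separately.

*Step 1: a bounded test function.* For $s\in A$ we have $E[U_s\{W(s)-1\}]=b_s$. Let $V_s$ be $U_s$ clipped to $[-M,M]$. Then $|U_s-V_s|\le U_s^2/M$, and (9) gives

$$E\big[|U_s-V_s|\,|W(s)-1|\big]\le C(1+\kappa)b_s/M.$$

Choose $M=C_1(1+\kappa)$, with $C_1$ large enough that this is at most $b_s/2$. The function $V$ depends only on $X_B$, which is independent of $X_A$ given $Z$. Hence

$$E\int_AV_s\,(X-\nu)(ds)=\int_AE[V_s\{W(s)-1\}]\,\nu(ds)\ge\chi/2.\tag{12}$$

*Step 2: a posterior copy of the latent field.* Regard $Z_A$ as a random element of $L^2(A,\nu)$. Draw $\tilde Z$ from its conditional distribution given $X_A$, independently of $(Z,X_B)$ given $X_A$. Let $\tilde W(s)=\exp\{\tilde Z(s)-\gamma(s,s)/2\}$. Then $(X_A,\tilde Z)$ has the same law as $(X_A,Z_A)$. By the Markov property and the chain rule,

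$$I=I(X_A,\tilde Z;X_B)=I(\tilde Z;X_B)+I(X_A;X_B\mid\tilde Z).\tag{13}$$

Given $Z$, the variables $\tilde Z$ and $X_B$ are independent. So for $l=0,1,2$ and almost every $s$,

$$E\{V_s^2\tilde W(s)^l\}\le\|E(U_s^2\mid Z)\|_2\,\|W(s)^l\|_2.$$

By (9),

$$E\int_AV^2\tilde W^l\,d\nu\le C(1+\kappa)\chi,\qquad l=0,1,2.\tag{14}$$

Split the left side of (12) as $E_1+E_2$, where

$$E_1=E\int_AV\,d(X-\tilde W\nu),\qquad E_2=E\int_AV(\tilde W-1)\,d\nu.$$

*Step 3: the Poisson term.* For $0<\varepsilon\le1/M$ let

$$f=\varepsilon\int_AV\,dX-\int_A(e^{\varepsilon V}-1)\tilde W\,d\nu.$$

Consider the law that keeps the distributions of $(X_A,\tilde Z)$ and $(X_B,\tilde Z)$ but makes $X_A$ and $X_B$ independent given $\tilde Z$. Under that law, $X_A$ given $(\tilde Z,X_B)$ is Poisson with intensity $\tilde W\nu$, so $e^f$ has mean one.

The variational inequality for relative entropy and (13) give $Ef\le I(X_A;X_B\mid\tilde Z)\le I$ under the true law. Since $e^x-1-x\le x^2$ for $|x|\le1$, (14) yields

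$$E_1\le I/\varepsilon+C\varepsilon(1+\kappa)\chi.$$

Taking $\varepsilon$ to be a small multiple of $1/(1+\kappa)$, we obtain

$$E_1\le C(1+\kappa)I+\chi/8.$$

*Step 4: the Gaussian term.* We use the transportation inequality of Talagrand (1996) in the following form. Let $\Gamma$ be a centred Gaussian measure on a separable Hilbert space whose covariance operator has norm at most $\kappa$. Then any law $\Pi$ can be coupled with $\Gamma$ at mean squared distance at most $2\kappa\,\mathrm{KL}(\Pi\|\Gamma)$.

Apply this to the conditional law of $\tilde Z$ given $X_B$; the couplings can be chosen measurably (Villani, 2009, ch. 5). We obtain a copy $Z'$ of $Z_A$, independent of $X_B$, such that

$$E\int_A(\tilde Z-Z')^2d\nu\le2\kappa\,I(\tilde Z;X_B)\le2\kappa I.$$

Let $W'$ be the normalized exponential of $Z'$. By independence, $E\int_AV(W'-1)\,d\nu=0$, and $E\int_AV^2W'^2d\nu\le C(1+\kappa)\chi$ by (14) with $l=0$. Also,
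$$|\tilde W-W'|\le(\tilde W+W')\,|\tilde Z-Z'|.$$
The Cauchy–Schwarz inequality and (14) now give

$$E_2=E\int_AV(\tilde W-W')\,d\nu\le\{C(1+\kappa)\chi\cdot2\kappa I\}^{1/2}\le\chi/8+C(1+\kappa)^2I.$$

Combining Steps 3 and 4 with (12) gives $\chi/4\le C(1+\kappa)^2I$. ∎

### S5 Proof of Theorem 2

Constants may now depend on the model. By A2, the function $\nu$ is bounded above and away from zero. So if $A$ and $B$ are disjoint sets of whole days,

$$\tau(A,B)\asymp\sum_{t\in A}\sum_{t'\in B}\tilde\rho_{|t'-t|}^{\,2}.$$

There are $k-n+1$ pairs with $t\le0$, $t'\ge n$ and $t'-t=k$. So for the past and the future, $\tau\asymp T_n$. Moreover, $T_n\to0$ if $\sum_kk\tilde\rho_k^2<\infty$, and otherwise $T_n=\infty$ for all $n$. A single day has $\kappa\le\sigma^2\nu(R)$. Parts 1–3 now follow from Theorem 1.

For part 4 it suffices to prove that $\beta(A,B)\ge c\min(1,\tau^{1/2})$ for finite sets of days $A$ and $B$. For $\tau\ge1$ this follows from Theorem 1, so let $0<\tau<1$. Use a step approximation whose cells lie within days, fine enough that its value of $\chi$ is comparable to $\tau$.

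For $t\in A$ put $\bar b_t=\sum_{t'\in B}\|\gamma_{t'-t}\|_\infty^2$. By A4, $\sum_{t\in A}\bar b_t\le C\tau$. For $s$ on day $t$ we have $b_s\le C\bar b_t$ and $\int_Bh(s,\cdot)^4d\nu\le C\bar b_t^2$.

The fourth moment of a compensated Poisson integral gives

$$E(U_s^4\mid Z)\le8\Big\{F_s^4+3\Big(\int_Bh(s,\cdot)^2W\,d\nu\Big)^2+\int_Bh(s,\cdot)^4W\,d\nu\Big\}.$$

By (9), A3 and Minkowski's inequality, the right side has $L^2$ norm at most $C\bar b_t^2$. Hence $E\{U_s^4W(s)^l\}\le C\bar b_t^2$ for $l=1,2$. Applying the fourth-moment formula again, conditionally on $(Z,X_B)$,

$$E\Theta_1^4=3E\Big(\int_AU^2W\,d\nu\Big)^2+E\int_AU^4W\,d\nu\le C\Big(\sum_t\bar b_t\Big)^2+C\sum_t\bar b_t^2\le C\tau^2.$$

The same argument, with $F_s$ in place of $U_s$ and the roles of $A$ and $B$ exchanged, bounds $E\Theta_2^4$. Together with (10) and $0\le E_\theta\Theta\le\chi\le C$, this gives $\|\Theta\|_4^2\le C\chi$ under every $P_\theta$.

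Let $f$ be $\Theta$ clipped to $[-M,M]$, so that $|\Theta-f|\le\Theta^2/M$. By (1) and (3),

$$E_1f-E_0f=\chi-\int_0^1E_\theta\{(\Theta-f)\,\Xi\}\,d\theta\ge\chi-C_2\,\chi^{3/2}/M,$$

where $E_\theta$ denotes expectation under $P_\theta$. Take $M=2C_2\chi^{1/2}$. Then $\chi/2\le E_1f-E_0f\le2M\beta$, so $\beta\ge c\chi^{1/2}$. ∎

### S6 Proof of Theorem 3

We adapt the block-enlargement argument used for spectral densities of mixing sequences (Ibragimov and Rozanov, 1978, ch. V). Let $\kappa_N$ be the value of $\kappa$ for $N$ consecutive days. It is finite and nondecreasing in $N$, and A3 means that it is bounded. The hypotheses of parts 1 and 2 both imply that $\beta(n)\to0$, so assume this.

Let $N$ be large, $N'=\lfloor3N/2\rfloor$ and $g=\lfloor N^{1/2}\rfloor$. Let $K$ be the covariance operator on days $1,\dots,N'$, and let $u$ be a unit vector in the corresponding space $L^2(\nu)$.

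The days $N'-N+1,\dots,N$ contain at least $N^{1/2}/3$ disjoint blocks of $g$ consecutive days. On one of these blocks, $u$ has norm at most $2N^{-1/4}$. Let $A$ be the days before that block and $B$ the days after it. Each has at most $N$ days, and $\beta(A,B)\le\beta(g)\le1/2$.

The operator norm of the cross-covariance between $A$ and $B$ is at most $\tau(A,B)^{1/2}$. By Theorem 1, part 2,

$$\tau(A,B)^{1/2}\le C(1+\kappa_N)\,\beta(g)^{1/2}.$$

Splitting $u$ into its parts on $A\cup B$ and on the removed block, we get

$$\|K^{1/2}u\|\le\{\kappa_N+C(1+\kappa_N)\beta(g)^{1/2}\}^{1/2}+2N^{-1/4}\kappa_N^{1/2}.$$

Taking the supremum over $u$,

$$1+\kappa_{N'}\le(1+\kappa_N)\{1+C\beta(g)^{1/2}+CN^{-1/4}\}.\tag{15}$$

Iterate (15) along the geometrically increasing sequence $N_{j+1}=\lfloor3N_j/2\rfloor$.

Under the hypothesis of part 2, monotonicity of $\beta$ and Cauchy condensation show that $\sum_j\beta(\lfloor N_j^{1/2}\rfloor)^{1/2}<\infty$. The product of the factors in (15) converges, so $\kappa_N$ is bounded. This proves part 2.

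Under the hypothesis of part 1 the factors tend to one, so $\kappa_N=O(N^\varepsilon)$ for every $\varepsilon>0$. Fix $n_0$ with $\beta(n_0)\le1/2$. Apply Theorem 1, part 2, to the days $\{1-N,\dots,0\}$ and $\{n_0,\dots,n_0+N-1\}$:

$$\sum_{k=n_0}^{n_0+N-1}(k-n_0+1)\,\tilde\rho_k^2\le C(1+\kappa_N)^2=O(N^{2\varepsilon}).$$

Since $\varepsilon$ is arbitrary, summing over dyadic ranges of $k$ proves part 1.

Each condition in part 3 implies that $\beta(n)$ decays polynomially, either directly, or by $2\beta^2\le I$, or by Theorem 2, part 2. So A3 holds by part 2 of the present theorem, and the equivalences follow from Theorem 2, parts 3 and 4.

For part 4, geometric decay of $\tilde\rho_k$ implies geometric decay of $\beta(n)$ by Theorem 2, part 2. Conversely, Theorem 1, part 2, applied to two single days gives $\tilde\rho_k^2\le C\beta(k)$ whenever $\beta(k)\le1/2$. ∎
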